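# Global convergence at the scale of the trust region for algorithms using inexact projections on convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust region algorithms for minimizing a smooth function on a closed convex subset of $\mathbf R^n$, allowing general norms, approximate gradients and inexact projections. Conn, Gould, Sartenaer and Toint showed that the best feasible decrease of the linearized model in a ball of radius one tends to zero along the successful iterations. We show that the best decrease in a ball of radius $\tau_k$ is $o(\tau_k)$ along these iterations, where $\tau_k$ is the smaller of the trust region radius and the reciprocal of a bound on the model's curvature. We assume that the objective is bounded below with a uniformly continuous gradient, that the norms are uniformly equivalent, that infinitely many iterations succeed, and that the curvature bound times the objective decrease tends to zero. The result fails at every smaller scale, and it fails in Hilbert space. With asymptotically exact gradients and suitable conditions on the Cauchy point and the step, it yields finite identification theorems that need no constraint qualification.

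**Keywords:** Trust region methods, convex constraints, criticality measures, identifiable sets.

## 1 Introduction

The convergence of a trust region method is usually expressed by saying that a measure of criticality tends to zero. When the iterates are confined to a closed convex set $X$, a whole family of such measures is available. For $x\in X$, a gradient $g$ and a scale $t>0$, let

$$\chi(x,g,t)\stackrel{\rm def}{=}\frac1t\max\{\langle g,x-y\rangle \mid y\in X,\ \|y-x\|\le t\}.\tag{1.1}$$

This quantity grows as $t$ decreases, and the choice of scale matters. If $X=[0,\infty)$ and $g=1$, then $\chi(x,g,t)=\min[1,x/t]$. Convergence at scale one says that $x_k\to0$. Convergence at the scale of the trust region radius $\Delta_k$ says that $x_k=o(\Delta_k)$, so that the constraint eventually lies within reach of the step.

Global convergence for convex constraints was established by Toint [19], Moré [17] and Burke, Moré and Toraldo [4] using exact projections. Conn, Gould, Sartenaer and Toint [7] allowed inexact projections and general norms. Their Theorem 17 states that the measure at scale one vanishes along the successful iterations. Recent results on inexact methods [1], [11] also concern measures that do not involve the radius.

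Less is known at finer scales. For exact projections, the projected gradient at the Cauchy points is shown in [4] to vanish along *some subsequence* approaching each limit point (see also [15]). Cartis, Gould and Toint [6] stop their method when the measure at scale $\Delta_k$ is small, and bound the index at which this *first* happens. Finite identification of the active constraints is proved for polyhedra in [3] and [4]. For nonlinear constraints, it is proved in [7, Theorem 35] under linear independence and strict complementarity, and Section 7.3 of that paper asks for a geometric theory instead.

Let $g_k$ be the model's gradient, $\beta_k\ge1$ a nondecreasing bound on its curvature and $\mathcal S$ the set of successful iterations. Our main result (Theorem 6) is that

$$\lim_{k\to\infty,\ k\in\mathcal S}\chi(x_k,g_k,\tau_k)=0,\qquad\text{where}\quad \tau_k\stackrel{\rm def}{=}\min[\Delta_k,1/\beta_k].\tag{1.2}$$

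We assume that $f$ is bounded below with a uniformly continuous gradient, that the norms are uniformly equivalent, that $\mathcal S$ is infinite and that $\beta_k[f(x_k)-f(x_{k+1})]\to0$. The theory has the following features.

- It applies to the algorithms of [7] without modification. Its assumptions are weaker than those of [7, Theorem 17], and its conclusion is stronger.
- For projected searches with bounded stepsizes and exact gradients, the projected gradient at the Cauchy points vanishes along *all* successful iterations, on any closed convex set.
- If the gradients are asymptotically exact and the iterates converge, the distances from the successful iterates to any identifiable set are summable. With additional conditions on the Cauchy point and the step, identification is finite. This contains [7, Theorem 35] and provides a geometric theory of the kind requested there.
- The scale in (1.2) cannot be replaced by $\psi(\tau_k)$ for any $\psi(t)=o(t)$, and (1.2) is false in infinite dimension.

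Section 2 describes the algorithms and Section 3 proves (1.2). Identification is treated in Section 4 and sharpness in Section 5. The examples are constructed in Appendix A, and Appendix B lists the assumptions.

## 2 A class of trust region algorithms

### 2.1 The problem

Let $X\subseteq\mathbf R^n$ be non-empty, closed and convex, and let $\|\cdot\|$ be the Euclidean norm. We consider the problem

$$\min_{x\in X}f(x),\tag{2.1}$$

with a starting point $x_0\in X$, and we set $\mathcal L=\{x\in X\mid f(x)\le f(x_0)\}$.

**AS.1** The function $f$ is bounded below on $\mathcal L$.

**AS.2** For some $\bar r>0$, $f$ is continuously differentiable on an open set containing all closed balls of radius $\bar r$ centred in $\mathcal L$, and

$$w(t)\stackrel{\rm def}{=}\sup\{\|\nabla f(y)-\nabla f(x)\|\mid x\in\mathcal L,\ \|y-x\|\le t\}\qquad(0\le t\le\bar r)\tag{2.2}$$

tends to zero with $t$.

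Both assumptions hold if $\mathcal L$ is compact and $f$ is continuously differentiable near $\mathcal L$.

We write $N(x)$ and $T(x)$ for the normal and tangent cones of $X$ at $x$, and $P_Y$ for the Euclidean projection onto $Y$. The point $x$ is *critical* if $-\nabla f(x)\in N(x)$. By Moreau's decomposition, the norm of the projected gradient is $\|P_{T(x)}(-g)\|={\rm dist}(-g,N(x))$. Standard facts from convex analysis can be found in [18].

### 2.2 The local model

Iteration $k$ uses a norm $\|\cdot\|_{(k)}$ and the trust region $B_k=\{x\mid\|x-x_k\|_{(k)}\le\nu_1\Delta_k\}$.

**AS.3** There is a $\sigma\ge1$ such that $\sigma^{-1}\|x\|\le\|x\|_{(k)}\le\sigma\|x\|$ for all $x$ and $k$.

The model $m_k$ satisfies $m_k(x_k)=f(x_k)$. Its gradient $g_k$ at $x_k$ has an error $e_k=g_k-\nabla f(x_k)$ with

$$\|e_k\|\le\kappa_1\Delta_k.\tag{2.3}$$

Curvature is described by a nondecreasing sequence $\beta_k\ge1$ such that the trial step $s_k$ satisfies

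$$|m_k(x_k+s_k)-m_k(x_k)-\langle g_k,s_k\rangle|\le\tfrac12\beta_k\|s_k\|_{(k)}^2.\tag{2.4}$$

An implementation need not know $\beta_k$. Following [7], we also define

$$\alpha_k(t)\stackrel{\rm def}{=}\max\{\langle g_k,x_k-y\rangle\mid y\in X,\ \|y-x_k\|_{(k)}\le t\}.\tag{2.5}$$

### 2.3 The algorithms

The constants are $\kappa_1\ge0$, $\nu_1>0$, $\mu_1,\gamma_1\in(0,1)$, $\mu_3,\mu_4,\nu_0\in(0,1]$ and $0<\eta_1<\eta_2<1$.

**Algorithm 1**

**Step 0: start.** Choose $\Delta_0>0$ and set $k=0$.

**Step 1: model.** Choose $m_k$ as in Section 2.2. Stop if $\alpha_k(1)=0$.

**Step 2: Cauchy point.** Find $x_k^C=x_k+s_k^C\in X\cap B_k$ and a positive $t_k\ge\|s_k^C\|_{(k)}$ such that $\pi_k\stackrel{\rm def}{=}-\langle g_k,s_k^C\rangle/t_k$ satisfies

$$\pi_kt_k\ge\mu_3\alpha_k(t_k),\tag{2.6}$$

$$m_k(x_k^C)\le m_k(x_k)-\mu_1\pi_kt_k,\tag{2.7}$$

$$t_k\ge\nu_0\min[1,\Delta_k,\pi_k/\beta_k].\tag{2.8}$$

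**Step 3: trial step.** Find $s_k$ with $x_k+s_k\in X\cap B_k$ and

$${\rm pred}_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_k+s_k)\ge\mu_4[m_k(x_k)-m_k(x_k^C)].\tag{2.9}$$

**Step 4: acceptance.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/{\rm pred}_k$. If $\rho_k>\eta_1$, the iteration is *successful* ($k\in\mathcal S$) and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

**Step 5: new radius.** Choose $\Delta_{k+1}$ such that

$$\Delta_{k+1}\ge\Delta_k\ \text{ if }\rho_k\ge\eta_2,\qquad\Delta_{k+1}<\Delta_k\ \text{ if }\rho_k\le\eta_1,\tag{2.10}$$

and $\Delta_{k+1}\ge\gamma_1\Delta_k$. When $e_k=0$, this last bound may be weakened to $\Delta_{k+1}\ge\gamma_1\min[\Delta_k,\|s_k\|_{(k)}]$. Increase $k$ by one and return to Step 1.

Some comments are in order.

1. We consider runs that never stop. Then $\pi_k>0$ and ${\rm pred}_k>0$, and $\{f(x_k)\}$ is nonincreasing. With $\nu\stackrel{\rm def}{=}\sigma\max[1,\nu_1,\kappa_1]/\gamma_1\geq 1$, AS.3, (2.3) and Step 5 give

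$$\max[\|s_k\|,\|s_k\|_{(k)},\|e_k\|]\le\nu\min[\Delta_k,\Delta_{k+1}].\tag{2.11}$$

2. The class contains Algorithm 1 of [7], with the $\beta_k$ defined there. Only (2.8) needs checking. That algorithm requires either $t_k\ge\min[\nu_3\Delta_k,\nu_4]$ or $m_k(x_k^C)\ge m_k(x_k)-\mu_2\pi_kt_k$, with $\mu_2<1$. In the second case its $\beta_k$ also bounds the curvature along $s_k^C$, so that $(1-\mu_2)\pi_kt_k\le\frac12\beta_kt_k^2$. Hence (2.8) holds with $\nu_0=\min[\nu_3,\nu_4,2(1-\mu_2)]$.

3. The class also contains the projected searches of [4], [15] and [17]. These use the Euclidean norm and quadratic models, whose Hessian norms we bound by $\beta_k$. They set $s_k^C=s(\vartheta_k)$, where $s(\vartheta)=P_X(x_k-\vartheta g_k)-x_k$. The point $x_k^C$ lies in $B_k$ and satisfies (2.7). Moreover, either $\vartheta_k\ge\vartheta_{\min}>0$, or $\vartheta_k\ge\gamma\tilde\vartheta$ for a fixed $\gamma\in(0,1]$ and some $\tilde\vartheta$ at which one of these two tests fails.

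   Choose $t_k$ so that $\pi_k=\|s_k^C\|/\vartheta_k$. The optimality condition for the projection is
   $$-g_k-s_k^C/\vartheta_k\in N(x_k^C).\tag{2.12}$$
   It gives $\vartheta_k\langle g_k,x_k^C-y\rangle\le\langle s_k^C,y-x_k\rangle-\|s_k^C\|^2$ for all $y\in X$. Taking $y=x_k$ shows that $t_k\ge\|s_k^C\|=\vartheta_k\pi_k$. Taking a general $y$ shows that $\alpha_k(t_k)\le2\pi_kt_k$, which is (2.6) with $\mu_3=\frac12$.

   If $\vartheta_k\geq\vartheta_{\min}$, (2.8) is immediate. If (2.7) fails at $\tilde\vartheta$, then $\frac12\beta_k\|s(\tilde\vartheta)\|^2>(1-\mu_1)\|s(\tilde\vartheta)\|^2/\tilde\vartheta$, and so $t_k\ge2\gamma(1-\mu_1)\pi_k/\beta_k$. If $\|s(\tilde\vartheta)\|>\nu_1\Delta_k$, then $t_k\ge\gamma\nu_1\Delta_k$, because $\|s(\vartheta)\|$ is nondecreasing and $\|s(\vartheta)\|/\vartheta$ is nonincreasing (see [5], [19]). Thus (2.8) holds in every case.

## 3 Global convergence for Algorithm 1

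### 3.1 Criticality measures

We begin with elementary properties of (1.1). The first is the analogue of [7, Lemma 2].

**Lemma 1** *Let $x,x'\in X$, $g,g'\in\mathbf R^n$ and $t>0$.*

1. *As functions of $t$, $t\chi(x,g,t)$ is nondecreasing and $\chi(x,g,t)$ is nonincreasing.*
2. *$|\chi(x,g,t)-\chi(x,g',t)|\le\|g-g'\|$.*
3. *If $R\ge\|x-x'\|$ and $0<t'\le t+R$, then*
$$t\chi(x',g,t)+\langle g,x-x'\rangle\le(t+R)\chi(x,g,t').\tag{3.1}$$
4. *Under AS.3, $\sigma^{-1}\chi(x_k,g_k,t)\le\alpha_k(t)/t\le\sigma\chi(x_k,g_k,t)$.*

**Proof.** The feasible set in (1.1) grows with $t$. If $y$ is feasible for $t$ and $t'<t$, then $x+(t'/t)(y-x)$ is feasible for $t'$. This proves part 1. Part 2 follows from the Cauchy-Schwarz inequality.

For part 3, let $y$ attain the maximum defining $\chi(x',g,t)$. The left-hand side of (3.1) equals $\langle g,x-y\rangle$, and $\|y-x\|\le t+R$. It is therefore at most $(t+R)\chi(x,g,t+R)$, and part 1 applies.

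Finally, the ball in (2.5) lies between the Euclidean balls of radii $t/\sigma$ and $\sigma t$, so part 4 also follows from part 1. □

The next lemma is a finite dimensional form of Ekeland's principle [10].

**Lemma 2** *Let $x\in X$, $t>0$ and $\xi=\chi(x,g,t)$.*

1. *For each $\lambda>\xi$ there is a $y\in X$ such that*
$${\rm dist}(-g,N(y))\le\lambda\quad\text{and}\quad\lambda\|x-y\|\le\langle g,x-y\rangle\le t\xi.\tag{3.2}$$
2. *There is a vector $v$ with $\|v\|\le\xi$ such that*
$$\langle g-v,x-z\rangle\le t\xi\quad\text{for all }z\in X.\tag{3.3}$$

**Proof.** Let $y$ minimize $\langle g,\cdot\rangle+\lambda\|\cdot-x\|$ over the points of $X$ within distance $t$ of $x$. Comparing $y$ with $x$ gives the second half of (3.2), and hence $\|x-y\|<t$.

The ball constraint is thus inactive. By the optimality condition, there is a $v_\lambda$ with
$$v_\lambda-g\in N(y),\qquad\|v_\lambda\|\le\lambda,\qquad\langle v_\lambda,x-y\rangle=\lambda\|x-y\|.$$
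This completes part 1. It also shows that, for $z\in X$,
$$\langle g-v_\lambda,x-z\rangle\le\langle g-v_\lambda,x-y\rangle\le t\xi.$$
Any limit point of $v_\lambda$ as $\lambda\downarrow\xi$ then satisfies part 2. □

### 3.2 The model decrease

We need the decrease bound of [7, Theorem 9] at every scale.

**Lemma 3** *Assume AS.3. Let $c_1=\mu_1\mu_4\nu_0(\mu_3/\sigma)^2$ and $c_2=\eta_1c_1$. For any $k$ and $t>0$, and with $\xi=\chi(x_k,g_k,t)$,*

$${\rm pred}_k\ge c_1\xi\min[1,t,\Delta_k,\xi/\beta_k].\tag{3.4}$$

*If $k\in\mathcal S$, then*

$$f(x_k)-f(x_{k+1})\ge c_2\xi\min[1,t,\Delta_k,\xi/\beta_k].\tag{3.5}$$

**Proof.** By (2.7) and (2.9), ${\rm pred}_k\ge\mu_1\mu_4\pi_kt_k$. By (2.6) and Lemma 1, $\pi_k\ge(\mu_3/\sigma)\chi(x_k,g_k,t_k)$.

If $t_k\ge t$, Lemma 1 gives $\pi_kt_k\ge(\mu_3/\sigma)t\xi$. If $t_k<t$, it gives $\pi_k\ge(\mu_3/\sigma)\xi$, and (2.8) then gives $t_k\ge\nu_0(\mu_3/\sigma)\min[1,\Delta_k,\xi/\beta_k]$. Both cases yield (3.4), and (3.5) follows from Step 4. □

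### 3.3 A bound on the growth of the measure

The classical convergence argument relies on the continuity of the criticality measure. This is not available for (1.2), since $\chi(\cdot,g,t)$ can vary by an amount of order one over a distance $t$. We use the following lemma instead.

Along an exact steepest descent curve of a convex function, the slope never increases [2]. Along inexact descent steps it may increase, but the lemma limits the number of times it can be multiplied by a large factor. The counting of directions in the proof is in the spirit of the length estimates for descent curves in [16] and [8].

**Lemma 4** *Let $\theta>0$, $\Lambda=1+4/\theta$ and $g\in\mathbf R^n$. Let $z_0,\dots,z_J\in X$ and $0<r_0\le\dots\le r_J$, and suppose that $\lambda_p\stackrel{\rm def}{=}\chi(z_p,g,r_p)>0$ for each $p$. Suppose also that, whenever $p<q$,*

$$\lambda_q\ge\Lambda\lambda_p\quad\text{and}\quad\langle g,z_p-z_q\rangle\ge\theta\lambda_p\|z_p-z_q\|.\tag{3.6}$$

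*Then $J+1\le\Lambda^n$.*

**Proof.** By Lemma 2, there are vectors $u_p$ with $\|u_p\|\le1$ and

$$\langle g-\lambda_pu_p,z_p-z\rangle\le\lambda_pr_p\quad\text{for all }z\in X.\tag{3.7}$$

Fix $p<q$, and write $d=z_p-z_q$, $R=\|d\|$ and $D=\langle g,d\rangle\ge0$. Since $r_p\le r_q$, (3.1) gives

$$\lambda_qr_q+D\le\lambda_p(r_q+R).\tag{3.8}$$

Hence $(\Lambda-1)r_q\le R$. Therefore $R>0$ and $r_p\le r_q\le\theta R/4$.

Inequality (3.7) with $z=z_q$, together with (3.6), now yields
$$\langle u_p,d\rangle\ge D/\lambda_p-r_p\ge\tfrac34\theta R.$$
Inequality (3.7) for the index $q$ with $z=z_p$, together with (3.8), yields
$$\langle u_q,d\rangle\le\frac{\lambda_qr_q+D}{\lambda_q}\le\frac{r_q+R}{\Lambda}\le\frac{(1+\theta/4)R}{\Lambda}=\tfrac14\theta R.$$

Thus $\|u_p-u_q\|\ge\theta/2$. The $J+1$ open balls of radius $\theta/4$ centred at the $u_p$ are disjoint, and they lie in the ball of radius $1+\theta/4$ about the origin. Comparing volumes gives the result. □

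### 3.4 Convergence at the scale of the trust region

From now on we write $\chi_k\stackrel{\rm def}{=}\chi(x_k,g_k,\tau_k)$, with $\tau_k$ as in (1.2).

Our first theorem bounds $\chi_k$ at an individual iteration. Its proof goes back to the most recent reduction of the radius, where the measure must have been small. The proof of [7, Lemma 34] also looks back, by a single iteration. Here arbitrarily many iterations may intervene, and Lemma 4 controls them.

**Theorem 5** *Assume AS.2 and AS.3. For each $\epsilon\in(0,1]$ there is a $\delta>0$ with the following property. If $k\in\mathcal S$, if $\Delta_{j+1}<\Delta_j$ for some $j<k$, and if*

$$f(x_j)-f(x_k)\le\delta\quad\text{and}\quad\beta_k[f(x_k)-f(x_{k+1})]\le\delta,\tag{3.9}$$

*then $\chi_k<\epsilon$. The number $\delta$ depends only on $\epsilon$, $n$, $\bar r$, $w$, $\sigma$ and the constants of the algorithm. If $w(t)\le Lt$ on $[0,\bar r]$, one can take $\delta=c_3\epsilon^2$ with $c_3>0$ independent of $\epsilon$.*

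**Proof.** Set
$$\theta=\frac{c_2}{6\nu^2},\qquad\Lambda=1+\frac4\theta,\qquad J=\lceil\Lambda^n\rceil,\qquad\epsilon_p=(6\nu\Lambda)^{p-J}\epsilon\quad(p=0,\dots,J).$$
Choose $h\in(0,\bar r/\nu]$ such that

$$E\stackrel{\rm def}{=}w(\nu h)+3\nu^2h\le\frac{(1-\eta_2)c_2\epsilon_0}{2\nu},\tag{3.10}$$

and let $\delta=c_2\epsilon_0h$. Since $c_2\le1\le\nu$, we have $h<E\le\epsilon_0/2<\epsilon$. If $w(t)\le Lt$, then $h$ can be taken to be a fixed multiple of $\epsilon_0$, which gives the stated form of $\delta$.

Suppose that (3.9) holds and that $\chi_k\ge\epsilon$. Increasing $j$ preserves (3.9), so we may take $j$ to be the last index before $k$ with $\Delta_{j+1}<\Delta_j$. By (2.10), iterations $j+1,\dots,k$ are then all successful.

Applying (3.5) with $t=\tau_k$ gives $\delta\ge c_2\epsilon\min[\beta_k\tau_k,\epsilon]$. Hence $\beta_k\tau_k\le h<1$, and so $\tau_k=\Delta_k$.

Define $r_j=\Delta_{j+1}$ and $r_i=\Delta_i$ for $j<i\le k$. These numbers are nondecreasing in $i$. Using (2.11) and the monotonicity of $\beta_i$, we have, for $j\le i\le k$,

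$$r_i\le\Delta_i,\qquad r_i\le\beta_ir_i\le h,\qquad\max[\|s_i\|,\|s_i\|_{(i)},\|e_i\|]\le\nu r_i.\tag{3.11}$$

Let $\xi_i=\chi(x_i,g_i,r_i)$, so that $\xi_k=\chi_k\ge\epsilon$. By (3.4), (3.11) and $h<\epsilon_0$,

$$\xi_i\ge\epsilon_0\ \Longrightarrow\ {\rm pred}_i\ge c_1\xi_ir_i.\tag{3.12}$$

*The measure is small at iteration $j$.* The mean value theorem, (2.4) and (3.11) give
$$|f(x_j+s_j)-m_j(x_j+s_j)|\le\nu r_j[w(\nu h)+\nu h]+\tfrac12\nu^2hr_j\le\nu Er_j.$$
If $\xi_j\ge\epsilon_0$, then (3.12) and (3.10) imply that $|1-\rho_j|\le\nu E/(c_1\epsilon_0)\le1-\eta_2$. By (2.10), this contradicts $\Delta_{j+1}<\Delta_j$. Therefore

$$\xi_j<\epsilon_0.\tag{3.13}$$

*The measure cannot jump.* Let $j\le i<k$. We have
$$\langle g_i,x_i-x_{i+1}\rangle\ge-\tfrac12\nu^2hr_i.$$
Indeed, the left-hand side vanishes if $i\notin\mathcal S$, and otherwise the bound follows from (2.4), (3.11) and ${\rm pred}_i>0$. Inequality (3.1) with $t=t'=r_i$ and $R=\nu r_i$ then gives
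$$\chi(x_{i+1},g_i,r_i)\le(1+\nu)\xi_i+\tfrac12\nu^2h.$$
Moreover, $r_{i+1}\ge r_i$ and $\|g_{i+1}-g_i\|\le w(\nu h)+2\nu h$. The first two parts of Lemma 1 thus yield

$$\xi_{i+1}\le(1+\nu)\xi_i+E.\tag{3.14}$$

*Selection of $J+1$ iterates.* For $p=0,\dots,J$, let $i_p-1$ be the largest $i\in\{j,\dots,k\}$ with $\xi_i<\epsilon_p$. By (3.13) and $\xi_k\ge\epsilon_J$, these indices exist and satisfy $j<i_0\le\dots\le i_J\le k$. By (3.14),

$$\epsilon_p\le\xi_{i_p}\le(1+\nu)\epsilon_p+E.\tag{3.15}$$

For $i_p\le i<k$, iteration $i$ is successful and $\xi_i\ge\epsilon_p$. Hence (3.12) and (3.11) give
$$f(x_i)-f(x_{i+1})\ge c_2\epsilon_pr_i\ge\frac{c_2\epsilon_p}{\nu}\|x_i-x_{i+1}\|.$$
Writing $z_p=x_{i_p}$ and summing, we obtain

$$f(z_p)-f(x_l)\ge\frac{c_2\epsilon_p}{\nu}\|z_p-x_l\|\qquad(i_p\le l\le k).\tag{3.16}$$

With $l=k$, this and (3.9) show that $\|z_p-x_k\|\le\nu\delta/(c_2\epsilon_0)=\nu h$ for every $p$.

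*Passage to a fixed gradient.* Let $g=\nabla f(x_k)$ and $\lambda_p=\chi(z_p,g,r_{i_p})$. We have $\|g_{i_p}-g\|\le w(\nu h)+\nu h\le E$. So Lemma 1, (3.15) and $E\le\epsilon_0/2$ give

$$\tfrac12\epsilon_p\le\lambda_p\le(2+\nu)\epsilon_p\le3\nu\epsilon_p.\tag{3.17}$$

For $p<q$, it follows that $\lambda_q\ge\frac12\epsilon_q\ge3\nu\Lambda\epsilon_p\ge\Lambda\lambda_p$.

The segment $[z_p,z_q]$ lies within distance $\nu h$ of $x_k$. The mean value theorem, (3.16), (3.10) and (3.17) therefore give
$$\langle g,z_p-z_q\rangle\ge\Big(\frac{c_2\epsilon_p}{\nu}-E\Big)\|z_p-z_q\|\ge\frac{c_2\epsilon_p}{2\nu}\|z_p-z_q\|\ge\theta\lambda_p\|z_p-z_q\|.$$

Lemma 4 now applies with the radii $r_{i_p}$. It gives $J+1\le\Lambda^n\le J$, a contradiction. □

To pass to the limit, we use the curvature condition of [7, Theorem 17].

**AS.4** The set $\mathcal S$ is infinite, and $\lim_{k\to\infty}\beta_k[f(x_k)-f(x_{k+1})]=0$.

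Under AS.1, this limit holds whenever $\{\beta_k\}$ is bounded. We can now state our main result.

**Theorem 6** *Assume AS.1–AS.4. Then the iterates of Algorithm 1 satisfy*

$$\lim_{k\to\infty,\ k\in\mathcal S}\chi_k=0\qquad\text{and}\qquad\lim_{k\to\infty,\ k\in\mathcal S}\pi_k=0.\tag{3.18}$$

**Proof.** By AS.1, $\{f(x_k)\}$ converges to some $f_*$.

Suppose first that the radius is reduced infinitely often. Given $\epsilon\in(0,1]$, take $\delta$ from Theorem 5, and choose $j$ with $\Delta_{j+1}<\Delta_j$ and $f(x_j)-f_*\le\delta$. By AS.4, (3.9) holds for all large $k\in\mathcal S$, so $\chi_k<\epsilon$ for these $k$.

Otherwise the radii are bounded below by some $\Delta_{\min}>0$. Then (3.5) gives, for $k\in\mathcal S$,
$$\beta_k[f(x_k)-f(x_{k+1})]\ge c_2\chi_k\min[1,\Delta_{\min},\chi_k],$$
and AS.4 again yields the first limit.

Now let $\epsilon\in(0,1]$ and suppose that $\pi_k\ge\epsilon$. Then $t_k\ge\nu_0\epsilon\tau_k$ by (2.8), and Lemma 1 gives
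$$\epsilon\le\pi_k\le\frac{\alpha_k(t_k)}{t_k}\le\sigma\chi(x_k,g_k,\nu_0\epsilon\tau_k)\le\frac{\sigma\chi_k}{\nu_0\epsilon}.$$
By the first limit, this holds for only finitely many $k\in\mathcal S$. □

Since $\tau_k\le1$, Lemma 1 gives $\alpha_k(1)\le\sigma\chi_k$. Theorem 6 therefore contains [7, Theorem 17], whose conclusion is $\alpha_k(1)\to0$ on $\mathcal S$. That theorem also assumes that $\mathcal L$ is compact, that $\nabla f$ is Lipschitz continuous and that $\sum1/\beta_k$ diverges, none of which is needed here.

Conclusions about the true gradient require one more assumption, as they do in [7].

**AS.5** The errors $e_k$ tend to zero along $\mathcal S$.

**Corollary 7** *Assume AS.1–AS.5. Then $\chi(x_k,\nabla f(x_k),\tau_k)\to0$ along the complete sequence. Moreover, there are points $y_k\in X$ such that*
$$\|y_k-x_k\|/\tau_k\to0\quad\text{and}\quad\|P_{T(y_k)}(-\nabla f(y_k))\|\to0.$$
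*In particular, every limit point of $\{x_k\}$ is critical.*

**Proof.** Let $\xi_k=\chi(x_k,\nabla f(x_k),\tau_k)$. By Theorem 6, AS.5 and Lemma 1, $\xi_k\to0$ along $\mathcal S$. If $k\notin\mathcal S$ and $k'$ is the next successful iteration, then $x_{k'}=x_k$ and $\tau_{k'}\le\tau_k$, so $\xi_k\le\xi_{k'}$. This proves the first claim.

For large $k$, apply Lemma 2 with $\lambda=\sqrt{\xi_k}+1/k$. It gives a point $y_k$ with $\|y_k-x_k\|\le\tau_k\sqrt{\xi_k}$ and
$${\rm dist}(-\nabla f(y_k),N(y_k))\le\sqrt{\xi_k}+1/k+w(\|y_k-x_k\|).$$
The last claim follows because $N(\cdot)$ has a closed graph. □

## 4 Identification of the active constraints

### 4.1 Finitely many convex constraints

Suppose first that $X=\bigcap_{i=1}^mX_i$, where each $X_i$ is closed and convex. Let $A(x)$ be the set of indices $i$ such that $x$ lies on the boundary of $X_i$. When $X_i=\{x\mid h_i(x)\ge0\}$ with $h_i$ continuous, one may use $A(x)=\{i\mid h_i(x)=0\}$ instead. We only need the sets $\{x\in X\mid i\in A(x)\}$ to be closed.

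For an index set $A$, write $X_A=\bigcap_{i\in A}X_i$, with $X_\emptyset=\mathbf R^n$. Let $\alpha_k^C(t)$ be defined by (2.5) with $X_{A(x_k^C)}$ in place of $X$. The next two assumptions are those bearing the same numbers in [7].

**AS.6** For all large $k$, $\pi_kt_k\ge\mu_3\alpha_k^C(t_k)$.

**AS.7** For all large $k$, $A(x_k^C)\subseteq A(x_k+s_k)$.

We call $A$ *sufficient* at $x_*\in X$ if $\langle\nabla f(x_*),y-x_*\rangle\ge0$ for all $y\in X_A$. In other words, $x_*$ is critical for the problem that keeps only the constraints in $A$. Any superset of a sufficient set is sufficient. An index is *essential* at $x_*$ if it belongs to every sufficient set.

**Theorem 8** *Assume AS.1–AS.6.*

1. *Each limit point $x_*$ of $\{x_k\}$ has a neighbourhood $V$ such that $A(x_k^C)$ is sufficient at $x_*$ for all large $k\in\mathcal S$ with $x_k\in V$.*
2. *If AS.7 holds and $x_k\to x_*$, then $A(x_k)$ is a sufficient subset of $A(x_*)$ for all large $k$.*
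3. *If AS.7 holds, $\{x_k\}$ is bounded, and all active constraints are essential at every limit point, then $A(x_k)=A(x_*)$ for all large $k$ and all limit points $x_*$.*

**Proof.** Suppose that part 1 fails. Then there is a subsequence of $\mathcal S$ along which $x_k\to x_*$ and $A(x_k^C)$ equals a fixed set $A$ that is not sufficient. By convexity, there is a $y\in X_A$ with $\sigma\|y-x_*\|<1$ and $2\epsilon\stackrel{\rm def}{=}\langle\nabla f(x_*),x_*-y\rangle>0$.

For large $k$ in the subsequence, we have $\|y-x_k\|_{(k)}\le1$ and, by AS.5, $\langle g_k,x_k-y\rangle\ge\epsilon$. The point $x_k+\min[1,t_k](y-x_k)$ is feasible in the definition of $\alpha_k^C(t_k)$. So AS.6 gives
$$\pi_kt_k\ge\mu_3\epsilon\min[1,t_k],\qquad\text{and hence}\qquad\max[\pi_k,\pi_kt_k]\ge\mu_3\epsilon.$$
But $\pi_k\to0$ by Theorem 6, and $\eta_1\mu_1\mu_4\pi_kt_k\le f(x_k)-f(x_{k+1})\to0$. This contradiction proves part 1.

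By closedness, we may take $V$ open and so small that $A(x)\subseteq A(x_*)$ on $V\cap X$. Part 2 then follows from AS.7, since unsuccessful iterations do not move the iterate.

For part 3, cover the compact set of limit points by finitely many such neighbourhoods. For each large $k\in\mathcal S$, there is then a limit point $x_*$ with

$$A(x_k)\subseteq A(x_*)\subseteq A(x_k^C)\subseteq A(x_{k+1}).\tag{4.1}$$

Thus $A(x_k)$ is eventually nondecreasing, and hence eventually constant. Any given limit point satisfies (4.1) for infinitely many $k\in\mathcal S$, so its active set equals that constant set. □

Theorem 35 of [7] assumes that the $h_i$ are continuously differentiable and that, at every limit point, the active gradients are linearly independent and the multipliers are positive. Every active constraint is then essential. For if one could be deleted, the optimality conditions of the reduced problem would supply a second set of multipliers.

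That theorem is therefore a special case of part 3, the case of finite $\mathcal S$ being trivial. Parts 1 and 2 need no smoothness of the constraints, no constraint qualification and no nondegeneracy.

### 4.2 Identifiable sets

We now dispense with any description of $X$ by constraints. Following Drusvyatskiy and Lewis [9], we call $M\subseteq X$ *identifiable* at $y_*$ for $v_*\in N(y_*)$ if there is a $\lambda\in(0,1]$ such that

$$y\in X,\quad\|y-y_*\|\le2\lambda,\quad{\rm dist}(v_*,N(y))\le2\lambda\quad\Longrightarrow\quad y\in M.\tag{4.2}$$

This notion extends the identifiable surfaces of Wright [20] and the active manifolds of Hare and Lewis [12]. In the following two examples, $M$ is identifiable at every $y_*$ with $v_*\in N(y_*)$.

- If $X$ is a polyhedron, $M$ may be the face exposed by $v_*$, because there are only finitely many normal cones (see [3]).
- If $X$ is the cone of positive semidefinite matrices of order $p$, we may take $M=\{y\in X\mid{\rm rank}\,y\le p-{\rm rank}\,v_*\}$. Indeed, elements of $N(y)$ have rank at most $p-{\rm rank}\,y$, while matrices near $v_*$ have rank at least ${\rm rank}\,v_*$.

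Our first result places no additional condition on Steps 2 and 3. Its use of Ekeland's principle follows Lewis and Tian [14, Theorem 2.6].

**Theorem 9** *Assume AS.1–AS.5. Let $x_k\to x_*$ along an infinite set $\mathcal K\subseteq\mathcal S$, and let $M$ be identifiable at $x_*$ for $-\nabla f(x_*)$. Then*
$$\lim_{k\to\infty,\ k\in\mathcal K}\frac{{\rm dist}(x_k,M)}{\tau_k}=0\qquad\text{and}\qquad\sum_{k\in\mathcal K}{\rm dist}(x_k,M)<\infty.$$

**Proof.** Take $\lambda$ from (4.2). For large $k\in\mathcal K$, we have $\chi_k<\lambda^2$, $\|x_k-x_*\|\le\lambda$ and $\|g_k-\nabla f(x_*)\|\le\lambda$.

Lemma 2, applied to $x_k$, $g_k$ and $\tau_k$, gives a point $y_k\in X$ with ${\rm dist}(-g_k,N(y_k))\le\lambda$ and
$$d_k\stackrel{\rm def}{=}\|x_k-y_k\|\le\tau_k\chi_k/\lambda\le\lambda\tau_k.$$
By (4.2), $y_k\in M$. The first claim now follows from Theorem 6.

If $d_k>0$, then (3.2) shows that $\chi(x_k,g_k,d_k)\ge\lambda$. Since $d_k\le\min[1,\Delta_k,\lambda/\beta_k]$, inequality (3.5) with $t=d_k$ gives $f(x_k)-f(x_{k+1})\ge c_2\lambda d_k$. Summing over $k$ proves the second claim. □

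### 4.3 Finite identification on a general convex set

Accuracy in value, as in (2.6), cannot by itself place the Cauchy point on the boundary of $X$. Lee [13] makes the same observation for proximal methods, and uses a test on the residual. We do likewise.

**AS.8** There is a $\kappa_2>0$ such that ${\rm dist}(-g_k,N(x_k^C))\le\kappa_2\pi_k$ for all large $k$.

By (2.12), projected searches satisfy AS.8 with $\kappa_2=1$.

AS.8 also follows from the geometric version of AS.6, in which $X_{A(x_k^C)}$ is replaced by $Y_k=x_k^C+T(x_k^C)$. The two versions coincide when the $X_i$ are half-spaces. To see the implication, suppose that $d=P_{T(x_k^C)}(-g_k)\ne0$. The midpoint of $x_k$ and $x_k^C+t_kd/\|d\|_{(k)}$ lies in $Y_k$, within distance $t_k$ of $x_k$ in the norm $\|\cdot\|_{(k)}$. It decreases the linearized model by at least $t_k\|d\|/(2\sigma)$. Hence $\|d\|\le2\sigma\pi_k/\mu_3$.

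An exact maximizer in (2.5) with $t=t_k$ always passes this geometric test, because $X$ and $Y_k$ have the same normal cone at $x_k^C$.

**Corollary 10** *Assume AS.1–AS.4 and AS.8. Then $P_{T(x_k^C)}(-g_k)\to0$ along $\mathcal S$. If AS.5 also holds and $s_k^C\to0$ along $\mathcal S$, then $P_{T(x_k^C)}(-\nabla f(x_k^C))\to0$ along $\mathcal S$.*

**Proof.** The first limit follows from AS.8 and (3.18). The second then follows from $\|g_k-\nabla f(x_k^C)\|\le\|e_k\|+w(\|s_k^C\|)$. □

For a projected search with bounded $\vartheta_k$, the condition on $s_k^C$ is automatic, since $\|s_k^C\|=\vartheta_k\pi_k$. Under AS.1–AS.5, the subsequence in the theorem of [4] can thus be replaced by all of $\mathcal S$.

**Theorem 11** *Assume AS.1–AS.5 and AS.8. Suppose that $x_k\to x_*$, that $\{x_k^C\}_{k\in\mathcal S}$ is bounded, and that $M$ is identifiable for $-\nabla f(x_*)$ at each limit point of $\{x_k^C\}_{k\in\mathcal S}$. Then $x_k^C\in M$ for all large $k\in\mathcal S$. If, in addition, $x_k+s_k\in M$ whenever $x_k^C\in M$, then $x_k\in M$ for all large $k$.*

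**Proof.** By Corollary 10 and AS.5, ${\rm dist}(-\nabla f(x_*),N(x_k^C))\to0$ along $\mathcal S$. If infinitely many of these Cauchy points lay outside $M$, a convergent subsequence of them would contradict (4.2) at its limit. The last claim follows because $\mathcal S$ is infinite and unsuccessful iterations do not move the iterate. □

When $s_k^C\to0$, identifiability is needed only at $x_*$.

As an illustration, let $X$ be the semidefinite cone. Suppose that AS.1–AS.5 and AS.8 hold, that the radii are bounded, that $x_k\to x_*$, and that ${\rm rank}(x_k+s_k)\le{\rm rank}\,x_k^C$ for all $k$. Then
$${\rm rank}\,x_*\le{\rm rank}\,x_k\le p-{\rm rank}\,\nabla f(x_*)$$
for all large $k$. Under strict complementarity the two bounds coincide, and the rank of $x_*$ is found in finitely many iterations. Theorem 35 of [7] gives no such information, since $A(x)$ does not record the rank of $x$.

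## 5 Discussion

Two natural strengthenings of Theorem 6 are false. In both results below, $X$ is compact and convex, $\nabla f$ is Lipschitz continuous, the norm is Euclidean, the gradients are exact, $\beta_k$ is constant and $\mathcal S$ is infinite. The runs also belong to the class of [7]. The proofs are given in Appendix A.

### 5.1 The scale cannot be reduced

**Theorem 12** *There is a problem in $\mathbf R^2$ with the following property. For every positive function $\psi$ with $\psi(t)/t\to0$ as $t\downarrow0$, some run of Algorithm 1 satisfies $\chi(x_k,g_k,\psi(\tau_k))\ge1$ for infinitely many $k\in\mathcal S$.*

### 5.2 The role of the dimension

The constant $c_3$ of Theorem 5 deteriorates very rapidly with $n$, and we attach no practical meaning to its value. Some use of the dimension is nevertheless unavoidable. This contrasts with convergence at a fixed scale, which can be studied in Hilbert space [11], [19].

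**Theorem 13** *There is a problem in the Hilbert space $\mathbf R\times\ell^2$, and a run of Algorithm 1 on it, such that the iterates converge to the minimizer and $\chi(x_k,g_k,1)\to0$, while $\chi_k\ge1$ for infinitely many $k\in\mathcal S$.*

## 6 Conclusions and perspectives

Under AS.1–AS.4, trust region algorithms with inexact projections converge at the scale $\min[\Delta_k,1/\beta_k]$, and in general at no finer one. The identification results follow from this limit by short arguments that use no constraint qualification.

We have not determined the best dependence on $n$ in Theorem 5. It would also be interesting to know which nonconvex feasible sets admit an analogue of Lemma 4.

# Appendix

## A Proof of Theorems 12 and 13

### A.1 The common construction

Let $Z=\{0,1,\frac12,\frac14,\dots\}$ and $\varphi(u)=\int_0^u{\rm dist}(v,Z)\,dv$. The derivative $\varphi'$ is Lipschitz continuous with constant one. We minimize
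$$f(u,y)=\varphi(u)+\sum_{i\in I}2^{-i}y_i\quad\text{subject to}\quad0\le u\le1,\quad0\le y_i\le2^{-i}\ \ (i\in I).$$
Here $I=\{0\}$ for Theorem 12 and $I=\{0,1,2,\dots\}$ for Theorem 13. The feasible set is compact, and the origin is the minimizer. Since the gradient has nonnegative components,

$$\alpha_k(\Delta)\le\Delta\varphi'(u)+\sum_{i\in I}2^{-i}\min[\Delta,y_i].\tag{A.1}$$

We take $\nu_0=\nu_1=\mu_4=1$, $\mu_3=\frac1{20}$, $\eta_1=\frac1{10}$, $\gamma_1=\frac12$, $\beta_k=30$, $t_k=\Delta_k$ and $s_k=s_k^C$. The model is linear unless stated otherwise. All models are concave, so (2.7) holds. The radius, written $\Delta$, is kept after a success and halved otherwise. It never exceeds $8^{-3}$, so $\tau_k=\Delta_k$.

For each feasible step of length at most $\Delta$, it remains to check (2.6) and to estimate $\rho_k$. Two kinds of iteration are used when $y=0$ and $\varphi'(u)>0$. Both satisfy (2.6), by (A.1).

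*Advance.* If $\Delta\le u/3$, decrease $u$ by some $d\in[\Delta/2,\Delta]$. We claim that $\rho_k\ge\frac18$.

If $d\le\varphi'(u)$, the actual decrease is at least $d\varphi'(u)-d^2/2\ge d\varphi'(u)/2$. Otherwise, note that the interval $(u-5d/4,u+d/4)$ has endpoints in a ratio less than two, and so contains at most one point of $Z$. Thus $\varphi'\ge d/4$ on at least half of $[u-d,u]$, and the actual decrease is at least $d^2/8\ge d\varphi'(u)/8$. This proves the claim. Any distance of at least $\Delta/2$ can be split into such steps.

*Rejection.* If $\varphi'(u)\le\Delta\le u$, subtract $15\|s\|^2$ from the linear model and try to decrease $u$ by $\Delta$. The predicted decrease is at least $15\Delta^2$, and the actual decrease is at most $\frac32\Delta^2$. The step is therefore rejected.

The run consists of cycles $p=0,1,\dots$. In cycle $p$, write $z=2^{-p}$, $\ell=p+3$ and $a=2^{-\ell}=z/8$. Note that

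$$a\le\varphi'\le2a\quad\text{on}\quad[5z/8,\,7z/8].\tag{A.2}$$

Choose powers of two $\Delta^{(p)}\le8^{-\ell}$ with $\Delta^{(p+1)}\le\Delta^{(p)}/4$. Cycle $p$ starts at $(z-\Delta^{(p)},0)$ with radius $\Delta=\Delta^{(p)}$, and has four stages.

1. Advance to $u=7z/8$.
2. Make the excursion described below. It consists of successful iterations, keeps $u$ in the interval (A.2), and ends with $y=0$.
3. Advance to $u=z/2-\Delta^{(p+1)}$. Each of these steps starts in $(z/2,z)$, where $\varphi'>0$.
4. Now $\varphi'(u)=\Delta^{(p+1)}$. Use rejections until the radius equals $\Delta^{(p+1)}$.

### A.2 Proof of Theorem 12

Choose $\Delta^{(p)}$ so small that also $\psi(\Delta^{(p)})\le a\Delta^{(p)}/4$. The excursion consists of the step $(-\Delta/2,\,a\Delta/4)$ followed by the step $(-\Delta/2,\,-a\Delta/4)$.

By (A.2), each step decreases the linear model by at least $a\Delta/4$, while (A.1) gives $\alpha_k(\Delta)\le3a\Delta$. So (2.6) holds. The model error is at most $\Delta^2/8\le a\Delta/8$, so $\rho_k\ge\frac12$.

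At the start of the second step we have $y_0=a\Delta/4\ge\psi(\tau_k)$. Decreasing $y_0$ alone shows that $\chi(x_k,g_k,\psi(\tau_k))\ge1$. This happens once in every cycle. □

### A.3 Proof of Theorem 13

The excursion begins with $4^{\ell+1}$ steps, each decreasing $u$ by $\Delta/2$ and increasing $y_\ell$ by $\Delta/4$. Since $4^\ell\Delta\le a$, these steps are feasible and decrease $u$ by at most $z/4$ in total. Each decreases the linear model by at least $a\Delta/4$, while $\alpha_k(\Delta)\le3a\Delta$ and $\rho_k\ge\frac12$ as in Section A.2. At the end, $y_\ell=4^\ell\Delta$.

Next, for $i=\ell,\ell-1,\dots,1$, take $2\cdot4^i$ steps, each decreasing $y_i$ by $\Delta/2$ and increasing $y_{i-1}$ by $\Delta/8$. These steps bring $y_i$ from $4^i\Delta$ to zero and $y_{i-1}$ from zero to $4^{i-1}\Delta\le a$, so they are feasible. Each decreases the linear model by $2^{-i}\Delta/4$, and has $\rho_k=1$. By (A.1) and (A.2),
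$$\alpha_k(\Delta)\le(2a+2^{-i}+2^{-i+1})\Delta\le5\cdot2^{-i}\Delta,$$
so (2.6) holds.

We now have $y_0=\Delta=\tau_k$, and hence $\chi_k\ge1$. The final step resets $y_0$ to zero. It decreases the model by $\Delta\ge\alpha_k(\Delta)/2$, and has $\rho_k=1$. Thus $\chi_k\ge1$ at one successful iteration in every cycle.

Finally, throughout cycle $p$ we have $u\le z$ and $\|y\|\le2a$. Hence $x_k\to0$, and $\chi(x_k,g_k,1)\le\langle g_k,x_k\rangle\to0$. □

## B Summary of the assumptions

| Label | Content | First used in |
|---|---|---|
| AS.1 | $f$ is bounded below on $\mathcal L$ | Theorem 6 |
| AS.2 | $\nabla f$ is uniformly continuous around $\mathcal L$, in the sense of (2.2) | Theorem 5 |
| AS.3 | The norms are uniformly equivalent | Lemma 1 |
| AS.4 | $\mathcal S$ is infinite and $\beta_k[f(x_k)-f(x_{k+1})]\to0$ | Theorem 6 |
| AS.5 | $e_k\to0$ along $\mathcal S$ | Corollary 7 |
| AS.6 | $\pi_kt_k\ge\mu_3\alpha_k^C(t_k)$ for large $k$ | Theorem 8 |
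| AS.7 | $A(x_k^C)\subseteq A(x_k+s_k)$ for large $k$ | Theorem 8 |
| AS.8 | ${\rm dist}(-g_k,N(x_k^C))\le\kappa_2\pi_k$ for large $k$ | Corollary 10 |
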